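# The Critical Resample Length for Bootstrap Order Selection in Autoregressions With Roots On or Near the Unit Circle

Claude

*Autonomous unpublished manuscript*

The order of an autoregression can be chosen from $n$ observations by fitting each candidate to $B$ bootstrap series of length $m$ and scoring the fits on the original data. For a fixed stationary series and $B=\infty$, Shao (1996) obtained consistency whenever $m\to\infty$ and $m/n\to0$. We determine how much of this range survives at and near the unit circle. We assume zero initial values, iid errors with all moments finite, a fixed largest order $p$, and a safeguard against nearly singular resamples. Consider the nonexplosive models that have at most $d$ roots on or near the circle, $1\le d<p$, and a last coefficient bounded away from zero. The procedure is uniformly consistent over these models if and only if $(n/m)^{4d-2}=o\{\min(n,mB)\}$. Thus the critical length is $n^{1-1/(4d-2)}$ for $B=\infty$ and $n^{1-1/(4d-1)}$ for fixed $B$. The condition is already necessary for consistency at two explicit models. For $B=\infty$ and a series integrated of order $d\ge2$, the selected order follows a discrete arcsine law in a range of $m$ just below the critical length.

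KEY WORDS: Arcsine law; Bootstrap sample size; Integrated time series; Lower bound; Uniform consistency.

## 1. INTRODUCTION

Shao (1996) showed that bootstrap estimates of prediction error give consistent model selection if the bootstrap sample size $m$ diverges more slowly than the sample size $n$. One of his reasons for preferring the bootstrap to cross-validation was that it carries over to autoregressions. His Theorem 3 treats a fixed stationary autoregression and puts no further restriction on $m$.

There are two reasons to expect that theorem to extend to unit roots.

1. Information criteria remain consistent for nonstationary autoregressions (Paulsen 1984; Tsay 1984; Pötscher 1989; Nielsen 2006). In the stationary case, Shao's criterion behaves like an information criterion with penalty proportional to $1/m$.

2. The ordinary bootstrap fails to estimate the distribution of the least squares estimator (LSE) at a unit root (Basawa et al. 1991). In the first-order model, taking $m\to\infty$ and $m/n\to0$ repairs it (Datta 1996; Heimann and Kreiss 1996).

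We show that the extension is false, and we find the exact condition that replaces it. With exact bootstrap expectations, $m$ must be of larger order than $n^{1/2}$, $n^{5/6}$, or $n^{9/10}$ to cover one, two, or three unit roots. Above these lengths, consistency is uniform in the positions of those roots, provided that the last coefficient stays away from zero. For errors with a density, the lower bound also limits uniform consistency over stable models. All results are for series started at zero, under the assumptions of Section 2.1.

Other resampling rules for the order were studied by Chen, Davis, Brockwell, and Bai (1993) and, for stationary series, by Franke, Kreiss, and Moser (2006). We know of no earlier threshold of the present kind. The limit distributions of the LSE that we use go back to Chan and Wei (1988). Related bounds on inverse information matrices appear in Ing, Sin, and Yu (2010) and Chan and Ing (2011). The uniform theories of Mikusheva (2007) and Holberg and Ditlevsen (2023) do not cover higher orders of integration. We need a finer result, namely a comparison of the second moments of two nested LSEs to relative order $1/m$, uniformly over all nonexplosive root configurations. This is Lemma A.3.

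Section 2 defines the procedure and shows how it fails for integrated series. Section 3 gives the necessary and sufficient condition. Proofs are in the Appendix.

## 2. INTEGRATED SERIES

### 2.1 The Model and the Selection Procedure

Let $p$ be fixed, let $y_t=0$ for $t\le0$, and let

$$y_t=\theta_1y_{t-1}+\cdots+\theta_py_{t-p}+\varepsilon_t,\qquad t=1,\ldots,n.$$

The $\varepsilon_t$ are iid from a fixed distribution with mean zero, variance $\sigma^2>0$, and all moments finite. The true order is $q=\max\{j:\theta_j\ne0\}\ge1$. Write

$$\phi(z)=1-\sum_{j=1}^q\theta_jz^j=\prod_{i=1}^q(1-\rho_iz).$$

We call the $\rho_i$ the roots. The model is *nonexplosive* if all $|\rho_i|\le1$, and *stable* if all $|\rho_i|<1$.

For $k=1,\ldots,p$, put $\mathbf z_{tk}=(y_{t-1},\ldots,y_{t-k})'$ and $S_k=\sum_t\mathbf z_{tk}\mathbf z_{tk}'$. Let $\hat\beta_k$ be the LSE of order $k$ and $\mathrm{RSS}_k$ its residual sum of squares. Draw $\varepsilon_1^*,\ldots,\varepsilon_m^*$ independently from the centered residuals of order $p$, whose empirical variance is denoted by $\hat\sigma^2$. Using the same draws for every $k$, generate

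$$y_t^*=\mathbf z_{tk}^{*\prime}\hat\beta_k+\varepsilon_t^*,\qquad t=1,\ldots,m,$$

from zero initial values. Let $S_k^*$ and $\beta_k^*$ be the bootstrap analogs of $S_k$ and $\hat\beta_k$.

As a safeguard, we set $\beta_k^*=\hat\beta_k$ when the smallest eigenvalue of $S_k^*$ is below $\hat\sigma^2$. This eigenvalue is typically at least of order $m$. Section 3.3 gives conditions under which the safeguard can be dropped.

Let $\bar E$ denote the average over $B=B_n$ independent replications, with $\bar E=E_*$, the exact bootstrap expectation, when $B=\infty$. The selected order $\hat q$ is the smallest minimizer of

$$\hat\Gamma(k)=\bar E\,\frac1n\sum_{t=1}^n(y_t-\mathbf z_{tk}'\beta_k^*)^2=\frac{\mathrm{RSS}_k+\bar ED_k}{n},\tag{1}$$

where $D_k=(\beta_k^*-\hat\beta_k)'S_k(\beta_k^*-\hat\beta_k)$. Apart from the safeguard and the omission of a few burn-in steps, this is the recursive procedure of Shao (1996, sec. 3.3).

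Throughout, $m$ and $B$ are nonrandom, and

$$m\to\infty,\qquad r=n/m\to\infty.\tag{2}$$

### 2.2 Two Sources of Inconsistency

Suppose that

$$\phi(z)=(1-z)^d\psi(z),\qquad d\ge1,\qquad \psi(z)\ne0\ \text{ for }|z|\le1.\tag{3}$$

Two quantities govern the procedure:

$$\mu_n=r^{2d}/n,\qquad \lambda_n=r^{2d-1}/\sqrt n.$$

Informally, the reason is as follows. One combination of the coefficients is estimated from a bootstrap series with error of order $m^{-d}$. In (1) it multiplies a regressor whose sum of squares has order $n^{2d}$. Hence $\hat\Gamma(k)$ contains a term of order $\mu_n$. This term is proportional to the square of the fitted value of $\psi(1)$, so leaving out a needed lag can reduce it.

Even if $\mu_n\to0$, two correct orders give fitted values of $\psi(1)$ that differ by order $n^{-1/2}$. This changes $\hat\Gamma$ by order $\mu_n/\sqrt n=\lambda_n/m$, with a random sign. The intended charge for an extra lag is only $\sigma^2/m$.

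To state the result, let $\omega_1$ be a standard Brownian motion on $[0,1]$, let $\omega_{j+1}(u)=\int_0^u\omega_j$, and put $\omega=(\omega_1,\ldots,\omega_d)'$. Define

$$\Omega=\int_0^1\omega\omega',\qquad \chi=\int_0^1\omega\,d\omega_1,\qquad Q=\int_0^1\omega_d^2 .$$

Let $\gamma_\infty$ be the last coordinate of $\Omega^{-1}\chi$, and let $\kappa=E\gamma_\infty^2$. The Appendix shows that $0<\kappa<\infty$.

**Theorem 1.** Assume (2), (3), and $B=\infty$. Put $J=p-q$.

(a) If $\psi(1)>1$ and $\liminf\mu_n>0$, then $\liminf P\{\hat q<q\}>0$. If in addition $\mu_n\to\infty$, then $P\{\hat q<q\}\to1$.

(b) If $\mu_n\to0$ and $\lambda_n\to\lambda<\infty$, then $\hat q-q$ converges in distribution to

$$\mathop{\rm argmin}_{0\le j\le J}\ \{j+2\lambda\kappa Q(\zeta_1+\cdots+\zeta_j)\},$$

where the $\zeta_i$ are iid standard normal and independent of $Q$.

(c) If $\mu_n\to0$ and $\lambda_n\to\infty$, then

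$$P\{\hat q=q+j\}\to4^{-J}\binom{2j}{j}\binom{2J-2j}{J-j},\qquad j=0,\ldots,J.$$

For $d=1$ we have $\mu_n=\lambda_n^2$, so the two scales coincide. For $d\ge2$ they separate. When $d=2$, for example, part (c) applies if $n^{3/4}\ll m\ll n^{5/6}$. In that range the largest candidate order is asymptotically as likely to be chosen as the true order.

## 3. GENERAL RESULTS

### 3.1 Arbitrary Nonexplosive Roots

Fix $0<\delta<1/2$. Let $\Theta(d,\delta)$ be the set of nonexplosive models for which $|\theta_q|\ge\delta$ and at most $d$ roots, counted with multiplicity, have modulus greater than $1-\delta$. Those roots may be complex, may coincide, and may approach the circle at any rates.

**Theorem 2.** Assume (2), and let $1\le d<p$ and $1\le B\le\infty$. The following statements are equivalent.

(a) $\sup_{\theta\in\Theta(d,\delta)}P_\theta\{\hat q\ne q\}\to0$.

(b) $\hat q$ is consistent both when $\phi(z)=(1-z)^d$ and when $\phi(z)=(1-z)^d(1+z/2)$.

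(c) $(n/m)^{4d-2}=o\{\min(n,mB)\}$.

Statement (c) also implies (a) when $d=p$.

In the two cases of main interest, (c) says that $m/n^a\to\infty$, with the exponent $a$ given in Table 1.

*Table 1. Critical Exponents*

| | $d=1$ | $d=2$ | $d=3$ | General $d$ |
|---|---|---|---|---|
| $B=\infty$ | 1/2 | 5/6 | 9/10 | $1-1/(4d-2)$ |
| $B$ fixed | 2/3 | 6/7 | 10/11 | $1-1/(4d-1)$ |

### 3.2 Stable Models

Excluding exact unit roots does not remove the restriction on $m$ if uniformity is wanted.

**Corollary.** Assume (2), $p\ge3$, and that $\varepsilon_1$ has a density. Then $\hat q$ is uniformly consistent over the stable models with $|\theta_q|\ge\delta$ if and only if

$$(n/m)^{4p-6}=o\{\min(n,mB)\}.$$

### 3.3 Discussion

*The choice of $m$.* No rule $m\asymp n^a$ with $a<1$ works for all $p$ and $d$, however many replications are used. The rule $m\asymp n/\log n$ works for every fixed $p$ and every nonexplosive model, even with $B=1$.

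*Comparison with a penalty.* By (A.7), the minimizer of $\mathrm{RSS}_k/n+k\hat\sigma^2/m$ is uniformly consistent over $\Theta(p,\delta)$ under (2) alone. The lower bound therefore comes from the bootstrap criterion, which scores a fit to a short series on the regressors of a long one.

*The safeguard.* The thresholds are not caused by our treatment of nearly singular resamples.

**Proposition.** If the errors are normal and $m/\log n\to\infty$, then Theorems 1 and 2 and the Corollary remain true when $\beta_k^*$ is the LSE for every resample with nonsingular $S_k^*$.

## 4. CONCLUSIONS

For nonexplosive series started at zero, the bootstrap length needed for consistent order selection increases with the number of roots allowed near the unit circle. Theorem 2 gives the exact requirement jointly in $m$ and $B$. Theorem 1 describes how the exact bootstrap fails for integrated series when the requirement is violated. We have not treated stationary initial values, fitted trends, explosive roots, or a data-dependent $m$.

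## APPENDIX: PROOFS

By scale invariance, take $\sigma=1$. Fix $1\le d\le p$ and $\delta$. The parameter $\theta\in\Theta(d,\delta)$ may vary with $n$, so all bounds are uniform in $\theta$. The letters $c$ and $C$ denote positive constants that may change from line to line. We use $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms.

The large integer $N$ will be either $n$ or $m$. Let $L=L_N$ be the $N\times N$ lag matrix, so that $y=\phi(L_n)^{-1}\varepsilon$. For power series $f=\sum f_tz^t$, the matrices $f(L)$ are lower triangular and commute with one another. Put

$$\|f\|_N=\Big(N\sum_{t<N}f_t^2\Big)^{1/2}.$$

This quantity dominates $\|f(L)\|_F$ and $\sum_{t<N}|f_t|$, and hence is submultiplicative. Also, $\|f\|_m\le r^{-1/2}\|f\|_n$.

Let $e$ have $N$ iid coordinates with mean 0, variance 1, and $E|e_1|^s\le c_s$ for all integers $s\ge1$. Their law may depend on $N$, and constants may depend on $(c_s)$. Write $Y=\mathcal O(a)$ if every moment of $|Y|/a$ is bounded. Call an event *negligible* if its probability is $O(N^{-s})$ for every $s$. Whittle's (1960) moment inequalities state that, for nonrandom $v$ and $K$,

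$$v'e=\mathcal O(|v|),\qquad e'Ke=\operatorname{tr}K+\mathcal O(\|K\|_F).\tag{A.1}$$

In particular, $Ke=\mathcal O(\|K\|_F)$.

### Three Lemmas

Let $\mathcal E$ be the space of series $h/\phi$, where $h$ is a real polynomial with $h(0)=0$ and $\deg h\le q$. Part (i) of the first lemma is a growth bound of Turán type. Part (ii) uses a block small-ball argument in the manner of Simchowitz et al. (2018).

**Lemma A.1.** Let $f\in\mathcal E$.

(i) If $2p\le M\le N$, then $\|f\|_N\le C(N/M)^d\|f(L_M)\|_F$.

(ii) If $\|f\|_N=1$, then $P\{|f(L)e|\le u\}\le C_s(u^s+N^{-s})$ for all $u,s>0$.

*Proof.* (i) For $t\ge1$ we have $f_t=v_1'A^{t-1}v_2$, where the companion matrix $A$ has eigenvalues $\rho_i$. Let $\ell=\lfloor M/(2q)\rfloor$, fix $1\le a\le\ell$, and put $g_j=f_{a+j\ell}$. By the Cayley–Hamilton theorem for $A^\ell$,

$$\prod_i(1-\rho_i^\ell z)\sum_{j\ge0}g_jz^j$$

is a polynomial of degree less than $q$. Its coefficients have modulus at most $2^q\max_{j<q}|g_j|$.

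The coefficients of $\prod_i(1-\rho_i^\ell z)^{-1}$ are dominated by those of $(1-z)^{-d}\{1-(1-\delta)z\}^{-p}$. Therefore $|g_j|\le C(j+1)^{d-1}\max_{i<q}|g_i|$. Summing squares over $j\le N/\ell$ and over $a$ gives

$$\sum_{t<N}f_t^2\le C(N/M)^{2d-1}\sum_{t\le M/2}f_t^2 .$$

The last sum is at most $2\|f(L_M)\|_F^2/M$.

(ii) For an integer $1\le\ell\le N/(2p)$, take $\ell$ consecutive blocks of length $M=\lfloor N/\ell\rfloor$. Given the coordinates of $e$ preceding a block, the part of $f(L)e$ in that block is $x+f(L_M)e^\circ$. Here $x$ is fixed and $e^\circ$ is the part of $e$ in the block.

The squared length of this vector has mean $|x|^2+\|f(L_M)\|_F^2$, and its second moment is at most $C$ times the squared mean. By the Paley–Zygmund inequality and (i), the length is at least $c\ell^{-d}$ with conditional probability at least $c$. Thus

$$P\{|f(L)e|<c\ell^{-d}\}\le(1-c)^\ell.$$

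Choose the largest admissible $\ell$ with $c\ell^{-d}>u$. If there is none, the assertion is trivial. ∎

Superfluous lags will be represented by backward prediction errors, as in a lattice filter. Put

$$\tilde\phi(z)=z^q\phi(1/z),\qquad b=\tilde\phi/\phi,\qquad w_i=z^ib,\qquad P_i=w_i(L),\qquad 1\le i\le p.$$

The series $b$ is the product of the factors

$$\frac{z-\bar\rho_j}{1-\rho_jz}=-\bar\rho_j+\frac{(1-|\rho_j|^2)z}{1-\rho_jz}.$$

Hence the absolute coefficients of each $w_i$ sum to at most $3^p$. Because $\tilde\phi$ is monic of degree $q$, adjoining $w_1,\ldots,w_{k-q}$ to a basis of $\mathcal E$ gives a basis of $\{h/\phi:h(0)=0,\ \deg h\le k\}$.

**Lemma A.2.** Let $F=f(L)$, where $f\in\mathcal E$ and $\|f\|_N\le1$. Then $\operatorname{tr}(P_i'P_j)=N1_{\{i=j\}}+O(1)$. The traces of $P_i'P_iF$, $F'P_i$, and $F'P_i^2$ are $O(1)$.

*Proof.* Write $A_1\equiv A_2$ if $A_1-A_2$ has rank bounded in terms of $p$. For bounded $i$ and $j$, the matrix $L'^iL^j$ depends, up to $\equiv$, only on $j-i$. Hence, for polynomials of bounded degree, $a_1(L')a_2(L)$ is determined up to $\equiv$ by $a_1(1/z)a_2(z)$.

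In particular, $\tilde\phi(L')\tilde\phi(L)\equiv\phi(L')\phi(L)$, so $b(L)'b(L)\equiv I$. The difference also has bounded norm. Since $\operatorname{tr}F=0$, this proves the assertions about $P_i'P_j$ and $P_i'P_iF$.

Write $f=h/\phi$ and $\tilde h(z)=z^qh(1/z)$. Then $h(L')\tilde\phi(L)\equiv\phi(L')\tilde h(L)$. Consequently,

$$F'P_1=f^\sharp(L)-R,\qquad f^\sharp=z\tilde h/\phi\in\mathcal E,$$

where $R$ has rank at most some $\ell=\ell(p)$.

We claim that $\|f^\sharp\|_N\le C$. Suppose that $\|f^\sharp\|_N\ge3^p/u$, where $0<u<1$. Let $A=f^\sharp(L)/\|f^\sharp\|_N$, and let $\Pi$ project onto the row space of $R$. Then $\|A\|\le1$ and $\|A(I-\Pi)\|_F\le u$. For standard normal $e$, independence gives

$$P\{|Ae|\le3u\}\ge P\{|\Pi e|\le u\}\,P\{|A(I-\Pi)e|\le2u\}\ge cu^\ell .$$

For a small fixed $u$ and large $N$, this contradicts Lemma A.1(ii) with $s=\ell+1$. The claim follows, and so $\|R\|_F\le C$.

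Finally, let $A_1=L^{i-1}$ or $L^{i-1}P_i$. The matrix $f^\sharp(L)A_1$ is strictly lower triangular, so $\operatorname{tr}(F'P_1A_1)=-\operatorname{tr}(RA_1)=O(1)$. ∎

Choose a basis $f_1,\ldots,f_q$ of $\mathcal E$ whose Gram matrix for $\|\cdot\|_N$ has eigenvalues in $[c,C]$, and put $F_j=f_j(L)$. Let $T=\tau(L)$, where $\|\tau-1\|_N\le1/2$. For $q\le k\le p$, define

$$V=T(F_1e,\ldots,F_qe),\qquad W=N^{-1/2}T(P_1e,\ldots,P_{k-q}e),\qquad X=(V,W),$$

$$G=V'V+I/N,\qquad H=\sqrt N\,V'W,\qquad Z_i=N^{-1/2}e'P_ie,$$

$$\binom{\xi}{\eta}=(X'X+I/N)^{-1}X'e,\qquad \xi^0=G^{-1}V'e.$$

**Lemma A.3.**

(i) The quantities $V$, $V'e$, $H$, $G^{-1}$, $(X'X+I/N)^{-1}$, $\xi$, and $\eta$ are $\mathcal O(1)$. Also, $W'W=I+\mathcal O(N^{-1/2})$, and

$$\eta=Z+\mathcal O(N^{-1/2}),\qquad \xi=\xi^0-N^{-1/2}G^{-1}HZ+\mathcal O(N^{-1}).\tag{A.2}$$

(ii) $E\xi\xi'=E\xi^0\xi^{0\prime}+O(N^{-1})$.

(iii) Replacing $T$ by another admissible $\tilde T$ changes $G^{-1}$ and $\xi^0$ by $\mathcal O(\|T-\tilde T\|)$, and changes $H$ by $\mathcal O(\|T-\tilde T\|_F)$.

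(iv) The vector $Z$ and the process $N^{-1/2}\sum_{t\le Nu}e_t$ converge jointly to a standard normal vector and an independent Brownian motion.

*Proof.* (i) The matrices $TF_j$ and $(T-I)P_i$ have zero trace and bounded Frobenius norm. The entry $H_{ji}$ is the quadratic form with matrix

$$F_j'P_i+F_j'(T'T-I)P_i.\tag{A.3}$$

The second term has bounded nuclear norm. Thus (A.1) and Lemma A.2 give the bounds on $V$, $V'e$, $H$, and $W'W$. They also give $Z=\mathcal O(1)$ and $W'e=Z+\mathcal O(N^{-1/2})$.

For $N^{-1/2}\le u\le1$, take a $u^2$-net of the unit sphere in $\mathbb R^q$ with at most $(3/u^2)^q$ points. If $\|V\|\le1/u$ and $V$ has a singular value at most $u$, then $|Vv|\le2u$ at some net point $v$. Since $\|T^{-1}\|\le2$, Lemma A.1(ii) shows that $V$ has such a singular value with probability at most $C_su^s$, for every $s$. Together with $G\ge I/N$, this gives $G^{-1}=\mathcal O(1)$.

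Outside a negligible event, $\|G^{-1/2}V'W\|$ and $\|W'W-I\|$ are at most $1/4$. Then $X'X+I/N\ge\frac12\operatorname{diag}(G,I)$. On the negligible event, the inverse has norm at most $N$. Hence the inverse is $\mathcal O(1)$. The two blocks of the normal equations now give (A.2).

(ii) Let $H_i$ be the $i$th column of $H$. By (A.2), it suffices to prove that

$$E\{Z_i\Phi(x)\}=O(N^{-1/2}),\tag{A.4}$$

where $\Phi$ is any entry of $G^{-1}V'eH_i'G^{-1}$. We regard $\Phi$ as a function of the vector $x$ listing the entries of $V'V$, $V'e$, and $H_i$.

Each $x_l$ equals $e'K_le$, with $K_l=(TF_j)'a(L)$ for some series $a$ satisfying $\sum_{t<N}|a_t|\le C$. The rows and columns of $TF_j$ have length $O(N^{-1/2})$. The same is therefore true of $K_l$.

For $s<t$, let $x^{st}$ be the value of $x$ when $e_s$ and $e_t$ are set to zero. Then

$$x_l-x_l^{st}=e_sa_{ls}+e_ta_{lt}+K_{l,ss}e_s^2+K_{l,tt}e_t^2+(K_{l,st}+K_{l,ts})e_se_t,$$

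where $a_{ls}$ and $a_{lt}$ depend only on the other coordinates. This difference is $\mathcal O(N^{-1/2})$.

On the segment from $x$ to $x^{st}$, the matrix playing the role of $G$ is always at least $I/N$. Outside a negligible event it is at least $G/2$. So the first two derivatives of $\Phi$ are $\mathcal O(1)$, uniformly on the segment.

Expand $\Phi$ about $x^{st}$, multiply by $e_se_t$, and take expectations. By independence, the constant term and the first four terms of the preceding display contribute zero. Hence

$$E\{e_se_t\Phi(x)\}=\sum_l(K_{l,st}+K_{l,ts})\,E\,\partial_l\Phi(x)+O(N^{-1}).$$

Here we replaced $x^{st}$ by $x$ in the derivative, which costs $O(N^{-1})$. Multiply by $N^{-1/2}(P_i)_{ts}$ and sum over $s<t$. These weights have absolute sum $O(\sqrt N)$, so

$$E\{Z_i\Phi(x)\}=N^{-1/2}\sum_l\operatorname{tr}\{P_i(K_l+K_l')\}\,E\,\partial_l\Phi(x)+O(N^{-1/2}).$$

It remains to bound the traces.

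- For an entry of $V'V$, the matrix $K_l$ has bounded nuclear norm.
- For an entry of $V'e$, the trace is $\operatorname{tr}(F_j'P_i)+O(1)$.
- For an entry of $H_i$, by (A.3), it is $\operatorname{tr}(F_j'P_i^2)+\operatorname{tr}(P_i'P_iF_j)+O(1)$.

All are $O(1)$ by Lemma A.2, which proves (A.4).

(iii) By (A.1), $V$ and $V'e$ change by $\mathcal O(\|T-\tilde T\|)$. The assertions about $G^{-1}$ and $\xi^0$ follow from (i). The assertion about $H$ follows from (A.3).

(iv) Write $Z_i=N^{-1/2}\sum_te_t(P_ie)_t$. These martingales have predictable covariance matrix tending to $I$, by (i) with $T=I$. Their predictable covariances with the partial sums are $N^{-1}\sum_{t\le Nu}(P_ie)_t=\mathcal O(N^{-1/2})$. Bounded fourth moments give Lyapunov's condition. Apply the martingale central limit theorem and tightness of the partial sums. ∎

### Expansion of the Criterion

We use the following fact several times. If $a(L)x=e$ and $\|a(L)\|\le C$, then, by commutation,

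$$\operatorname{Gram}(Lx,\ldots,L^kx)\ge C^{-2}\operatorname{Gram}(Le,\ldots,L^ke)=C^{-2}N\{I+\mathcal O(N^{-1/2})\}.\tag{A.5}$$

*The data.* Apply Lemma A.3 with $N=n$, $T=I$, and $e=\varepsilon$. From now on, an unstarred $Z$ refers to this case. Removing the term $I/n$ changes $(\xi,\eta)$ by $O_p(1/n)$. Thus the fitted polynomial of order $k\ge q$ is $\hat\phi_k=\phi(1-g_k)$, where

$$\|g_k\|_n=O_p(1),\qquad \Big\|g_k-g_q-n^{-1/2}\sum_{i\le k-q}Z_iw_i\Big\|_n=O_p(n^{-1/2}).\tag{A.6}$$

The projection of $\varepsilon$ on the $p$ lags has length $O_p(1)$. By (A.5), $S_p\ge cnI$ with probability tending to 1. Hence $\hat\beta_k$ is consistent for $k\ge q$. For $k<q$, $\mathrm{RSS}_k-\mathrm{RSS}_q$ is at least the smallest eigenvalue of $S_q$ times the squared last coordinate of $\hat\beta_q$. Since $|\theta_q|\ge\delta$, we obtain

$$\mathrm{RSS}_k=|\varepsilon|^2-O_p(1)\ \ (k\ge q),\qquad P\{\mathrm{RSS}_k-\mathrm{RSS}_q\ge cn\}\to1\ \ (k<q).\tag{A.7}$$

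Put $\tau_k=1/(1-g_k)$ and $T_k=\tau_k(L_m)$. By (A.6), $\|\tau_k-1\|_m=O_p(r^{-1/2})$. Since $\tau_k-\tau_q=\tau_k\tau_q(g_k-g_q)$, we also have

$$\|T_k-(I+A_k)T_q\|=o_p(n^{-1/2}),\qquad A_k=n^{-1/2}\sum_{i\le k-q}Z_iw_i(L_m).\tag{A.8}$$

*The resamples.* Let $e=\varepsilon^*/\hat\sigma$. The residual vector is within $O_p(1)$ of $\varepsilon$, so $\hat\sigma\to_p1$. Apply Markov's inequality to each empirical moment of $\varepsilon$, with summable exceptional probabilities. This gives constants $(c_s)$ for which the conditional law of $e_1$ satisfies all our moment bounds with probability arbitrarily close to 1. The lemmas can therefore be applied conditionally on the data.

Write $\mathcal O_*(a)$ or $o_*(a)$ for a quantity each of whose conditional $L^s$ norms is $O_p(a)$ or $o_p(a)$.

The bootstrap series of order $k\ge q$ is $\hat\sigma\phi(L_m)^{-1}T_ke$. Choose the basis $f_j$ for $N=m$, and define $\xi_k$ and $\eta_k$ by

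$$\frac{\sum_{j=1}^k(\beta^*_{kj}-\hat\beta_{kj})z^j}{\phi(z)}=\sum_{j\le q}\xi_{kj}f_j+m^{-1/2}\sum_{i\le k-q}\eta_{ki}w_i .$$

Unless the safeguard operates, these coordinates equal $(X'X)^{-1}X'e$ with $T=T_k$. The safeguard operates on a negligible event, by (A.5). The event that $X'X$ has an eigenvalue below $1/m$ is also negligible, by Lemma A.3(i).

For every resample, $|\beta_k^*-\hat\beta_k|\le|e|$, so the coordinates are at most $m^C|e|$. The two negligible events therefore do not affect moments. It follows that $(\xi_k,\eta_k)$ differs by $\mathcal O_*(1/m)$ from the vector $(\xi,\eta)$ of Lemma A.3.

Let $U$ have columns $f_j(L_n)\varepsilon$, with the same $f_j$, and let $W_n$ have columns $n^{-1/2}w_i(L_n)\varepsilon$. Then

$$D_k=|U\xi_k+\sqrt r\,W_n\eta_k|^2.\tag{A.9}$$

Lemma A.1(i) gives $\|f_j\|_n\le Cr^d$. By (A.1) and Lemma A.2,

$$U=O_p(r^d),\qquad U'W_n=O_p(r^dn^{-1/2}),\qquad W_n'W_n\to_pI.$$

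In particular, $\bar ED_q/n=O_p(\mu_n)$. Since $D_k\ge0$ for all $k$, (A.7) shows that

$$\mu_n\to0\quad\text{implies}\quad P\{\hat q<q\}\to0.\tag{A.10}$$

For $k>q$, put $\Xi_k=\xi_k\xi_k'-\xi_q\xi_q'$. Equations (A.7) and (A.9) give

$$m\{\hat\Gamma(k)-\hat\Gamma(q)\}=\bar E|\eta_k|^2+r^{-1}\operatorname{tr}(U'U\,\bar E\Xi_k)+o_p(1+\lambda_n).\tag{A.11}$$

By Lemma A.3(i)–(iii) and (A.8), $\Xi_k=\mathcal O_*(m^{-1/2})$ and $E_*\Xi_k=O_p(m^{-1}+n^{-1/2})$. Define $\nu_n=r^{2d-1}/\sqrt{mB}$, which is zero if $B=\infty$. Then

$$r^{2d-1}\bar E\Xi_k=O_p(\mu_n+\lambda_n+\nu_n).\tag{A.12}$$

### Proof of Theorem 1

A model satisfying (3) lies in $\Theta(d,\delta)$ for small $\delta$. We derive the expansions for general $B$, because Theorem 2 needs them.

*Step 1: Coordinates.* Take

$$f_j=N^{-j}z(1-z)^{-j}\quad(j\le d),\qquad f_{d+i}=N^{-1/2}z^i/\psi\quad(1\le i\le q-d).$$

Their Gram matrix tends to a positive definite block diagonal matrix. The first block is the Gram matrix of the functions $u^{j-1}/(j-1)!$ on $[0,1]$, and the second is that of the coefficient sequences of $z^i/\psi$. Partition $V=(V_1,V_2)$ after column $d$.

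For $j\le d$, the first $N$ coefficients of $f_j$ are $O(1/N)$. So if $a_1$ and $a_2$ have bounded absolute coefficient sums over $t<N$, then

$$\{a_1(L)V_1\}'a_2(L)e=\mathcal O(1),\tag{A.13}$$

because the matrices of these quadratic forms have entries $O(1/N)$.

Next, $\|(1-z)f_j\|_N=O(N^{-1/2})$ for $j\le d$. If a fixed series $a$ has geometrically decaying coefficients, then so does $\{a-a(1)\}/(1-z)$; this is the decomposition used by Phillips and Solo (1992). By (A.1),

$$\{a(L)-a(1)I\}V_1=\mathcal O(N^{-1/2}),\qquad e'\{a(L)-a(1)I\}V_1=\mathcal O(N^{-1/2}).\tag{A.14}$$

By (A.13), $V_1'V_2=\mathcal O(N^{-1/2})$. Hence, up to $\mathcal O(N^{-1/2})$, the matrix $G^{-1}$ is block diagonal with first block $(V_1'V_1+I/N)^{-1}$.

Let $\gamma$ be the last coordinate of $(V_1'V_1+I/m)^{-1}V_1'e$ when $N=m$ and $T=I$. It depends on neither $\psi$ nor $k$. Lemma A.3 gives $\xi_{kd}=\gamma+o_*(1)$ for all $k\ge q$.

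Put $Q_n=|n^{-d}L_n(I-L_n)^{-d}\varepsilon|^2$, and let $\iota_j$ denote the $j$th coordinate vector. Column $j\le d$ of $U$ is $O_p(r^j)$, and the remaining columns are $O_p(\sqrt r)$. Therefore

$$U'U=r^{2d}\{Q_n\iota_d\iota_d'+o_p(1)\}.\tag{A.15}$$

*Step 2: Limits.* We have

$$\chi_1=\tfrac12\{\omega_1(1)^2-1\},\qquad \chi_j=\omega_j(1)\omega_1(1)-\int_0^1\omega_{j-1}\omega_1\quad(j>1).$$

Thus $(\Omega,\chi)$ is a continuous function of the path $\omega_1$. When $T=I$, summation by parts and Lemma A.3(iv) give $(V_1'V_1,V_1'e)\Rightarrow(\Omega,\chi)$. The bound on $G^{-1}$ shows that $\Omega$ is almost surely nonsingular. Hence $\gamma\Rightarrow\gamma_\infty$, with convergence of all moments. In particular, $E_*\gamma^2\to_p\kappa<\infty$.

Similarly, $(Q_n,Z)\Rightarrow(Q,\zeta)$, with independent components. The variable $Q$ is positive and has unbounded support.

We claim that

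$$P\big[\gamma_\infty\{\gamma_\infty+(\Omega^{-1})_{d1}\}\ne0\big]>0.\tag{A.16}$$

Evaluate the continuous functionals above at the path $\omega_1(u)=au$, and let $a\to\infty$. Then $\Omega^{-1}\to0$. Also, $\gamma_\infty$ tends to the last coefficient in the $L^2[0,1]$ projection of the constant 1 on $u,\ldots,u^d/d!$.

If that coefficient were zero, the residual polynomial $R$ would have degree less than $d$. It would then be orthogonal to $uR$, which is impossible because $R(0)=1$. So the product in (A.16) is nonzero in a neighborhood of this path when $a$ is large. Wiener measure charges every such neighborhood. This proves (A.16), and hence $\kappa>0$.

*Step 3: Underfitting.* Suppose that $\psi(1)>1$, so that $q>d$. Fitting order $d$ amounts to regressing $\tilde y=(I-L)^dy=\psi(L)^{-1}\varepsilon$ on $\tilde V=\psi(L)^{-1}V_1$. Here $V_1$ is formed with $N=n$, $T=I$, and $e=\varepsilon$.

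By (A.13) and (A.14), $\tilde V'\tilde y=O_p(1)$ and $\tilde V=V_1/\psi(1)+o_p(1)$. The regression coefficients are thus $O_p(1)$. Consequently,

$$\hat\phi_d=(1-z)^d(1-g),\qquad \|g\|_n=O_p(1),\qquad \mathrm{RSS}_d/n\to_pv,$$

where $v$ is the sum of the squared coefficients of $1/\psi$.

Our analysis of the resamples now applies to order $d$, with $(1-z)^d$ in place of $\phi$. It gives coordinates $\xi_d$ satisfying $\xi_{dd}=\gamma+o_*(1)$. Hence

$$D_d=\Big|\sum_{j\le d}r^j\xi_{dj}\tilde V\iota_j\Big|^2=r^{2d}\{Q_n\gamma^2/\psi(1)^2+o_*(1)\}.$$

For $k\ge q$, (A.9) and (A.15) give $D_k=r^{2d}\{Q_n\gamma^2+o_*(1)\}$. Therefore

$$\min_{k\ge q}\hat\Gamma(k)-\hat\Gamma(d)=\mu_nQ_n\{1-\psi(1)^{-2}\}\bar E\gamma^2-(v-1)+o_p(1+\mu_n).\tag{A.17}$$

When $B=\infty$, $\bar E\gamma^2\to_p\kappa>0$. Part (a) follows from the properties of $Q$.

*Step 4: Overfitting.* Let $k=q+j$. Under (3), each $w_i$ has geometrically decaying coefficients, and $w_i(1)=(-1)^d$. Put

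$$a_k=(-1)^dn^{-1/2}(Z_1+\cdots+Z_j).$$

By (A.8) and Lemma A.3(iii),

$$\xi^0(T_k)-\xi^0(T_q)=G^{-1}\{(A_kV)'e-V'(A_k+A_k')V\xi^0\}+o_*(n^{-1/2}),$$

where the right side is evaluated at $T_q$. The vector in braces is $\mathcal O_*(n^{-1/2})$. By (A.13) and (A.14), its first $d$ coordinates are

$$a_kV_1'e-2a_kV_1'e+o_*(n^{-1/2}).$$

Since $G^{-1}$ is asymptotically block diagonal, coordinate $d$ of the difference is $-a_k\gamma+o_*(n^{-1/2})$. Lemma A.3(ii) now yields

$$E_*(\Xi_k)_{dd}=-2a_k\kappa+o_p(n^{-1/2})+O_p(m^{-1}).$$

Let $Y_n=\sqrt{mB}\,(\bar E-E_*)(\Xi_k)_{dd}$, with $Y_n=0$ if $B=\infty$. If $\mu_n\to0$, then (A.11), (A.12), and (A.15) give

$$\begin{aligned}m\{\hat\Gamma(q+j)-\hat\Gamma(q)\}={}&\bar E|\eta_k|^2-2(-1)^d\lambda_n\kappa Q_n(Z_1+\cdots+Z_j)\\&+\nu_nQ_nY_n+o_p(1+\lambda_n+\nu_n).\end{aligned}\tag{A.18}$$

When $B=\infty$, the first term tends to $j$. Underfitting is excluded by (A.10), and the limiting minimizer is almost surely unique. Part (b) follows, by symmetry of $\zeta$.

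If $\lambda_n\to\infty$, divide (A.18) by $\lambda_n$. Then $\hat q-q$ converges to the position of the minimum of a symmetric normal random walk with $J$ steps. For any continuous symmetric step distribution, that position has the law in part (c), by Sparre Andersen's theorem (Feller 1971, sec. XII.8). ∎

### Proof of Theorem 2

Statement (c) is equivalent to $\lambda_n+\nu_n\to0$.

*(c) implies (a), for $1\le d\le p$.* Since $\mu_n\le\lambda_n^2\to0$, (A.10) excludes underfitting. For $k>q$, (A.11) and (A.12) give

$$m\{\hat\Gamma(k)-\hat\Gamma(q)\}=\bar E|\eta_k|^2+o_p(1).$$

If $\bar E|\eta_k|^2\le u$, then at least half of the replications have $|\eta_k|^2\le2u$. By Markov's inequality and Lemma A.3(iv), whatever $B$ is,

$$\limsup P\{\bar E|\eta_k|^2\le u\}\le2P\{\zeta_1^2\le2u\}.$$

Letting $u\downarrow0$ shows that $P\{\hat q>q\}\to0$. The argument holds along every sequence in $\Theta(d,\delta)$, which proves (a).

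*(a) implies (b).* Both models belong to $\Theta(d,\delta)$.

*(b) implies (c).* Suppose that (c) fails. Pass to a subsequence on which $\lambda_n+\nu_n\ge c$, on which $B$ is always finite or always infinite, and on which either $\mu_n\ge c$ or $\mu_n\to0$.

Suppose first that $\mu_n\ge c$. Take $\phi=(1-z)^d(1+z/2)$, so that $\psi(1)=3/2$. The conditional mean of $\bar E\gamma^2$ tends to $\kappa$, and its conditional second moment is at most $E\gamma_\infty^4+o_p(1)$. By the Paley–Zygmund inequality, $P_*\{\bar E\gamma^2\ge\kappa/2\}\ge c$ with probability tending to 1. Because $Q$ is unbounded, (A.17) shows that $P\{\hat q<q\}$ stays away from zero.

Suppose next that $\mu_n\to0$. Take $\phi=(1-z)^d$ and $k=d+1$, so that $P_1=(-1)^dL$. When $T=I$, summation by parts gives $V'Le=V'e+\iota_1+o_*(1)$. The term $\iota_1$ comes from $m^{-1}\sum e_t^2\to1$. By (A.2), (A.8), and Lemma A.3(iii)–(iv), conditionally on the data,

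$$\sqrt m\,(\Xi_k)_{dd}\Rightarrow2\zeta_0\,\gamma_\infty\{\gamma_\infty+(\Omega^{-1})_{d1}\},$$

where $\zeta_0$ is standard normal and independent of $\omega$. All moments converge, and the limiting variance is positive by (A.16).

For finite $B$, the variable $Y_n$ thus has conditional mean zero, variance bounded below, and fourth moment bounded above, with probability tending to 1. These bounds do not depend on $B$. Hölder's inequality bounds $E_*Y_n^-=E_*|Y_n|/2$ from below, and the Paley–Zygmund inequality then gives $P_*\{Y_n\le-c\}\ge c$. Also, $E_*\bar E|\eta_k|^2\to_p1$.

It follows that, for suitable $c$ and $C$ and every fixed $M$, the event

$$\bar E|\eta_k|^2\le C,\qquad Y_n\le-c,\qquad (-1)^dZ_1\ge1,\qquad Q_n\ge M$$

has probability bounded away from zero. The condition on $Y_n$ is omitted when $B=\infty$. On this event the right side of (A.18) is at most

$$C-M\min(2\kappa,c)(\lambda_n+\nu_n)+o_p(1+\lambda_n+\nu_n).$$

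Taking $M$ large shows that $P\{\hat\Gamma(d+1)<\hat\Gamma(d)\}$ stays away from zero. In both cases (b) fails. ∎

### Proof of the Corollary

Assume the rate condition. Models with $q<p$ belong to $\Theta(p-1,\delta)$, so Theorem 2 applies to them. When $q=p$, only underfitting is possible. Since $2p\le4p-6$, it is excluded by (A.10) with $d=p$.

Conversely, let $\phi$ be either polynomial in Theorem 2(b), with $d=p-1$. For $s<1$ close to 1, the model $\phi(sz)$ is stable, has the same order, and has $|\theta_q|\ge\delta$. For fixed $n$, the law of the data is continuous in total variation as $s\uparrow1$, because $\varepsilon$ has a density. The supremum of the error probability over the stable class is therefore at least the error probability at $\phi$. Uniform consistency thus implies Theorem 2(b), and hence the rate condition. ∎

### Proof of the Proposition

Let $\hat\varepsilon_t$ be the centered residuals. Then $R_t=\hat\varepsilon_t\det S_p$ is a polynomial in $\varepsilon$ of degree at most $2p+1$. For the data, the rows of $X$ are $\mathcal O(n^{-1/2})$, so $\max_t|\hat\varepsilon_t-\varepsilon_t|\to_p0$. Also, $1\le\det S_p\le n^C$ with probability tending to 1. Hence $ER_t^2\ge c$ for every $t$.

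A polynomial $R$ of degree at most $\ell$ in independent normal variables satisfies $P\{|R|\le u(ER^2)^{1/2}\}\le C\ell u^{1/\ell}$ (Carbery and Wright 2001). A union bound therefore gives $\min_t|\hat\varepsilon_t|\ge n^{-C}$ with probability tending to 1.

Consider an order $k\ge q$, or the order $d$ of Step 3. Rows $2,\ldots,k+1$ of $(Le,\ldots,L^ke)$ form a triangular matrix. Its diagonal entries equal $e_1$, and all its entries have modulus at most $\sqrt n$. By the inequality in (A.5), with probability tending to 1, every resample has $S_k^*\ge n^{-C}I$. Hence $D_k\le n^C$ even without the safeguard.

Now divide $e$ into blocks of a large fixed length $\ell$. By Chebyshev's inequality, the Gram matrix of the lag vectors lying within a block is at least $\ell I/2$ with conditional probability at least $1/2$. By (A.5), one such block prevents the safeguard from operating. The blocks are independent, so it operates with conditional probability at most $2^{-\lfloor(m-1)/\ell\rfloor}$.

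Removing the safeguard thus changes $n\hat\Gamma(k)$ by $O_p(n^Ce^{-cm})=o_p(1)$, which affects none of the expansions. For the remaining orders, the proofs used only $D_k\ge0$. ∎
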